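# Evaluation is easier than generation unless Diffie–Hellman is easy

Claude

*Autonomous unpublished manuscript*

## Abstract

Naor [16] constructed a class of efficiently samplable distributions that can be learned with an evaluator but not with a generator, assuming that quadratic residuosity is hard for random moduli. Later signature schemes give such classes from RSA, from bilinear groups and from lattices.

We obtain the separation from the computational Diffie–Hellman problem in *any* family of prime-order groups. No pairing is needed, and the problem only has to be hard in the worst case for probabilistic polynomial time. A single sample yields an exact evaluator, while no efficient learner finds a generator even within statistical distance $1-1/\mathrm{poly}(n)$.

The same method weakens Naor's own assumption to the worst-case hardness of quadratic residuosity.

## 1 Introduction

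In the model of Kearns et al. [11], a learner receives independent samples from an unknown member $D$ of a class $\mathcal D_n$ of distributions on $\{0,1\}^n$. Every member is the output distribution of a polynomial-size circuit. The learner may be asked for a *generator*, a circuit whose output distribution is close to $D$. It may instead be asked for an *evaluator*, a circuit that approximates the probability $D(x)$ of a given string $x$. Kearns et al. showed that the first task can be easy while the second is hard. Naor [16] proved the reverse separation under the quadratic residuosity assumption, using a non-interactive zero-knowledge (NIZK) proof system whose proofs can be counted.

Today Naor's separation can be read off any secure signature scheme in which the probability of each signature is publicly computable. Examples are the unique signatures based on RSA [15] and on bilinear groups [13], and randomized signatures based on lattices [4] and on the computational Diffie–Hellman problem (CDH) in bilinear groups [3]. Unique signatures also underlie hardness results for learning to sample satisfying assignments [6, 10]. Risteski and Vuong [19] recently showed that learning to sample can be cryptographically hard for Ising models whose parameters are easy to learn.

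Groups without a pairing are missing from this list. To our knowledge, neither unique signatures nor NIZK proofs are known from the polynomial hardness of CDH in such groups, or even from the stronger decisional assumption (DDH). The closest constructions of NIZK use subexponential DDH [9], subexponential CDH [5], or CDH together with learning parity with noise [5]. Their proofs are not known to be countable.

We prove the following for every family of prime-order groups.

> There is an explicit class of distributions with polynomial-size generators for which one sample determines an exact evaluator. If a polynomial-time learner outputs, for every member, a generator at expected statistical distance at most $1-1/\mathrm{poly}(n)$, then CDH can be solved in probabilistic polynomial time on every input (Theorem 3.4).

Under DDH, a randomly chosen member of a simpler class is hard for all polynomial-size learners (Theorem 4.2). We also obtain the separation from the *worst-case* hardness of quadratic residuosity, with exponentially small evaluation error as in [16] (Theorem 5.1). The union of our classes therefore separates evaluation from generation unless both problems are easy on all inputs.

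Section 2 explains the ideas and their sources. Section 3 gives the construction and the main theorem. Section 4 supplies the two Diffie–Hellman components that the theorem needs, and Section 5 treats quadratic residuosity.

## 2 Intuition

A random signed message is hard to generate and easy to recognize. As Naor observed, recognition is not enough for evaluation. The verifier may accept many strings that the signer never produces, and an evaluator then wastes its probability on them. Naor eliminates these strings with zero-knowledge proofs. We use schemes in which the signer produces *all* acceptable strings equally often.

Consider an equation of the kind used in ring signatures [20]:
$$f_1(x_1)+\dots+f_\lambda(x_\lambda)=u.$$
Suppose that each $f_i$ maps onto an abelian group, with a known number of preimages per point, and has a trapdoor for sampling preimages. The solutions are then easy to count. Any *one* trapdoor suffices to draw a uniform solution, and the solution does not reveal which trapdoor was used.

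Brakerski and Kalai [3] turn such functions into signatures, using the prefix method of Hohenberger and Waters [8]; see also [4]. Section 3 adapts their framework and keeps track of the probabilities. Their functions come from lattices and from bilinear groups. Our task is to manage with an arbitrary group.

Write $[a]$ for $g^a$, where $g$ has prime order $p$. We publish an $r\times r$ matrix $[A]$ and let $f(x)$ consist of one bit from each coordinate of $[Ax]$. If $A$ is invertible, a party who knows $A$ can invert $f$ everywhere: it chooses each coordinate of $Ax$ to have the required bit, and solves for $x$. If $A$ has low rank, $f$ takes so few values that even a sum of $\lambda$ such functions misses almost every $u$. So an algorithm that solves the equation without trapdoors can detect the rank of a matrix in the exponent.

Low-rank matrices in the exponent come from Peikert and Waters [18]. Keeping one bit per coordinate appears in trapdoor hash functions [7] and, in a form close to ours, in the dual-mode hidden-bits generator of Libert et al. [12]. Without pairings, the latter gives proofs for a designated verifier. Sums of sparse sets are used for disjunctions by Peikert and Vaikuntanathan [17]. What we add is that the truncated map has a reusable trapdoor and gives a publicly checkable ring equation whose solutions can be counted exactly.

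This proves the separation under DDH. To reach CDH we use a second equation, with $f_i(x)=x^{a_i}$ and public keys $[a_i]$, which is the bilinear example of [3]. Solving it is as hard as CDH, but *checking* a solution seems to need a pairing. The check is a rank test, however, and a learner for the first construction provides exactly such a test. Couteau, Jain, Jin and Quach [5] similarly replace a pairing by an attack on DDH in their construction of NIZK.

Our class thus has two parts. Members of the first part use the truncated maps. Members of the second use the maps $x^{a_i}$ and include in every sample a circuit that checks the equation. From a learner for the first part we build a small checking circuit. A learner for the second part then solves CDH.

## 3 Tools, Definitions and Constructions

### 3.1 Definitions

An *evaluator* is a circuit computing a nonnegative rational-valued function $E$ with $\sum_xE(x)\le1$. Its error on $D$ is
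$$KL(D\|E)=\sum_xD(x)\ln\frac{D(x)}{E(x)}.$$
It is *exact* if $E(x)=D(x)$ for all $x$.

The *overlap* of two distributions $D,D'$ is $\sum_x\min\{D(x),D'(x)\}$, which is one minus their statistical distance. A class is *weakly learnable with a generator* if a probabilistic polynomial-time algorithm, given samples from any $D\in\mathcal D_n$, outputs a circuit whose output distribution has expected overlap at least $1/\mathrm{poly}(n)$ with $D$. By Pinsker's inequality, a learner in the sense of [11], run with $\epsilon=\delta=1/2$, has expected overlap at least $1/4$. Ruling out weak learning therefore rules out ordinary learning.

A *group family* $\mathcal G$ is a set of strings. Each $\Gamma\in\mathcal G$, of length $\lambda$, specifies a group $G$, its odd prime order $p$ and a generator $g$. Elements have unique $\lambda$-bit encodings, so $p\le2^\lambda$. Given $\Gamma$, encodings can be recognized and multiplied in deterministic polynomial time. We apply the notation $[a]=g^a$ entrywise to vectors and matrices. CDH is *easy* in $\mathcal G$ if a probabilistic polynomial-time algorithm computes $[ab]$ from $(\Gamma,[a],[b])$ with probability at least $2/3$, for all $\Gamma,a,b$.

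The next definition is a counting version of the ring trapdoor functions of [3].

**Definition 3.1** A *ring system* has a description $R$, which includes a parameter $\lambda\le|R|$. It consists of a finite abelian group $Y$, an integer $c\ge1$, a rational $0\le\nu\le2^{-\lambda}$, a distribution on pairs $(\kappa,\tau)$ of a key and a trapdoor, and a function $f_\kappa:X_\kappa\to Y$ for each key. The *ring equation* of $(\kappa_1,\dots,\kappa_\lambda;u)$ is
$$\sum_{i=1}^\lambda f_{\kappa_i}(x_i)=u,\qquad x_i\in X_{\kappa_i}.$$
We require:

1. *Regularity.* Each $y\in Y$ has at most $(1+\nu)c$ preimages under $f_\kappa$.
2. *Inversion.* For each $y\in Y$, a deterministic algorithm gives distinct preimages $\mathrm{Inv}(\kappa,\tau,y,e)$, indexed by $e\in\{1,\dots,c\}$.
3. *Public sampling.* From $\kappa$ alone one can draw a uniform $x\in X_\kappa$ together with $f_\kappa(x)$.
4. *Checking.* A deterministic algorithm, given the keys and $u$, decides whether a tuple of strings solves the ring equation.

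These operations take time $\mathrm{poly}(|R|)$. So do sampling $(\kappa,\tau)$, computing in $Y$, and computing $c$, $\nu$, $|Y|$ and a bijection $\{1,\dots,|Y|\}\to Y$. Keys, inputs and values have unique encodings whose lengths depend only on $R$.

We use three kinds of ring systems, and the algorithms are common to all systems of one kind.

A *solver* receives $R$, independent random keys $\kappa_1,\dots,\kappa_\lambda$ without their trapdoors, and a uniform $u\in Y$. It tries to solve the ring equation. A collection of systems is *solvable* if there are a polynomial-time solver and a polynomial $\pi$ such that the success probability on each $R$ is at least
$$1/\pi(|R|)-\pi(|R|)2^{-\lambda}.$$
When $|R|\le\mathrm{poly}(\lambda)$, this is at least $1/\mathrm{poly}(\lambda)$ for large $\lambda$.

Our *reductions* make uniform choices by rejection sampling, with constant acceptance probability. We analyze these choices as exact. Stopping each after $O(\lambda)$ trials changes the success probability of a run by $\mathrm{poly}(|R|)2^{-\lambda}$, which affects none of our conclusions. The generators in the class itself do not use this convention.

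### 3.2 Tools

Fix keys with their trapdoors, and a target $u$. Put
$$Z=c^\lambda|Y|^{\lambda-1}.$$
A solution is specified by values $y_1,\dots,y_\lambda$ with sum $u$, and a preimage of each. Hence the number $S$ of solutions satisfies
$$Z\le S\le(1+\nu)^\lambda Z. \tag{1}$$
Call a solution *listed* if all its entries are outputs of $\mathrm{Inv}$. There are exactly $Z$ listed solutions, and with all the trapdoors one can compute a bijection from $\{1,\dots,Z\}$ to them.

With the single trapdoor $\tau_i$ one can use the following *completion* procedure. For $h\ne i$, draw $(x_h,f_{\kappa_h}(x_h))$ by public sampling. Choose $e$ uniformly and set
$$x_i=\mathrm{Inv}\Big(\kappa_i,\tau_i,\;u-\sum_{h\ne i}f_{\kappa_h}(x_h),\;e\Big).$$

**Lemma 3.1** *A uniform listed solution is within statistical distance $\lambda\nu$ of a uniform solution. The same holds for the output of completion, at any position $i$.*

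**Proof.** Let $Q$ be either distribution. It is supported on solutions and $Q(x)\le1/Z$ for all $x$. For completion this follows from $|X_\kappa|\ge c|Y|$. Therefore $\min\{Q(x),1/S\}\ge Q(x)Z/S$. Summing over $x$, the overlap is at least $Z/S\ge(1+\nu)^{-\lambda}\ge1-\lambda\nu$. □

### 3.3 The construction

Given a ring system $R$, draw independent keys $\kappa_{j,i,b}$ with trapdoors, for $1\le j,i\le\lambda$ and $b\in\{0,1\}$. Draw independent uniform targets $u_1,\dots,u_\lambda\in Y$. The *public string* $P$ consists of $R$, the keys and the targets.

For a message $m\in\{0,1\}^\lambda$, let $T_j(m)=m_1\cdots m_j0^{\lambda-j}$. The *$j$th equation of $m$* is the ring equation of
$$(\kappa_{j,1,t_1},\dots,\kappa_{j,\lambda,t_\lambda};\,u_j),\qquad t=T_j(m).$$
A string $(P,m,\sigma_1,\dots,\sigma_\lambda)$ is *valid* if each $\sigma_j$ solves the $j$th equation of $m$. It is *listed* if each $\sigma_j$ is a listed solution. There are $M=2^\lambda Z^\lambda$ listed strings, and the trapdoors give an efficiently computable numbering of them by $0,\dots,M-1$.

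Let $L=\lceil\log_2M\rceil+\lambda$ and $w=\lfloor2^L/M\rfloor$. The generator reads an $L$-bit integer $z$. If $z<wM$, it outputs listed string number $z\bmod M$. Otherwise it outputs a special string $(P,\bot)$. All outputs are padded to a common length $n$, with $|R|\le n\le\mathrm{poly}(|R|)$.

Call the resulting distribution $D$. Each listed string has probability $w2^{-L}$, and
$$D(P,\bot)=1-wM2^{-L}<2^{-\lambda}.$$
The *class of* a collection of ring systems consists of all distributions that can arise in this way. Its members have generators of size $\mathrm{poly}(n)$.

**Theorem 3.2** *From any one sample of $D$, an evaluator with error at most $\lambda^2\nu$ can be computed in deterministic polynomial time. If $\nu=0$, it is exact.*

**Proof.** The sample contains $P$, from which one can compute $M,L,w$ and test validity. Let $E$ equal $(1+\nu)^{-\lambda^2}w2^{-L}$ on the valid strings with public string $P$. Let it equal $1-wM2^{-L}$ at $(P,\bot)$, and zero elsewhere.

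By (1) there are at most $(1+\nu)^{\lambda^2}M$ valid strings, so $\sum_xE(x)\le1$. On the support of $D$ we have $D/E\le(1+\nu)^{\lambda^2}$, which gives the error bound. If $\nu=0$, every valid string is listed, so $E=D$. □

A *forger* receives $q\ge1$ samples from $D$. It succeeds if it outputs a valid string, with the same $P$, whose message occurs in none of the samples. This is the attack in Naor's definition of irreproducibility.

**Theorem 3.3** *Suppose that a forger succeeds with probability $\delta$ when $D$ is drawn as above from $R$. Then a solver that runs the forger once, with $\mathrm{poly}(|R|,q)$ additional work, succeeds with probability at least*
$$\frac{\delta}{q\lambda}-3q\lambda^22^{-\lambda}.$$
*A learner with $q$ samples and expected overlap $\gamma$ gives a forger with $\delta\ge\gamma-(q+1)2^{-\lambda}$. In particular, if the class of a collection is weakly learnable with a generator, then the collection is solvable.*

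**Proof.** An *ideal sample* for $P$ has a uniform message and independent uniform solutions of its $\lambda$ equations. By Lemma 3.1, it is within distance $\lambda^2\nu+2^{-\lambda}\le2\lambda^22^{-\lambda}$ of a sample from $D$. On $q$ ideal samples, with messages $m^1,\dots,m^q$, the forger therefore succeeds with probability at least $\delta'=\delta-2q\lambda^22^{-\lambda}$.

Add to this ideal experiment an independent uniform guess $(s,j)\in\{1,\dots,q\}\times\{1,\dots,\lambda\}$. Let $t$ be $T_j(m^s)$ with its $j$th bit flipped. Call the outcome *good* if

- $T_j(m^h)\ne t$ for every $h$, and
- the forger outputs a valid string whose message $m$ has $T_j(m)=t$.

Whenever the forger succeeds, some guess is good. Indeed, take a sample message $m^s$ sharing the longest prefix with $m$, and let $j$ be the first position at which they differ. So the outcome is good with probability at least $\delta'/(q\lambda)$.

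The solver, on input $(\kappa_1,\dots,\kappa_\lambda;u)$, first chooses the messages and the guess. It gives up if $T_j(m^h)=t$ for some $h$. Otherwise it sets $u_j=u$ and $\kappa_{j,i,t_i}=\kappa_i$ for all $i$. It draws the other targets, and draws the other keys with their trapdoors. Conditioned on the messages and the guess, $P$ has the same distribution as in the ideal experiment.

Every equation of every $m^h$ contains a key whose trapdoor the solver knows. For the $j$th equation, take a position where $T_j(m^h)$ differs from $t$. For the others, take any position. The solver produces all $q\lambda$ solutions by completion and runs the forger.

By Lemma 3.1, this lowers the probability of a good outcome by at most $q\lambda^2\nu$. In a good outcome, the component $\sigma_j$ of the forger's output solves the input equation. Finally, $\delta'/(q\lambda)-q\lambda^2\nu$ is at least the claimed bound.

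To turn a learner into a forger, run its output circuit once. Fix the samples and the circuit, with output distribution $D'$, and let $F$ be the set of successful forgeries. Under $D$, the string $(P,\bot)$ has probability below $2^{-\lambda}$, and each message has probability at most $2^{-\lambda}$. Hence $D(F)\ge1-(q+1)2^{-\lambda}$. It follows that $D'(F)$ is at least the overlap of $D$ and $D'$ minus $(q+1)2^{-\lambda}$. Now take expectations. □

Section 4 associates with a group family $\mathcal G$ two kinds of ring systems, *sign systems* and *power systems*. Both have $\nu=0$. Let $\mathcal D(\mathcal G)$ be the class of all these systems. Its definition involves no assumption and no learner.

**Theorem 3.4 (main theorem)** *For every group family $\mathcal G$, the members of $\mathcal D(\mathcal G)$ have polynomial-size generators, and an exact evaluator can be computed from one sample in deterministic polynomial time. Unless CDH is easy in $\mathcal G$, the class is not weakly learnable with a generator.*

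**Proof.** The first statement follows from the construction and Theorem 3.2. A weak learner would make the sign systems and the power systems solvable, by Theorem 3.3. Theorem 4.1 below then shows that CDH is easy. □

## 4 Ring systems in any group of prime order

Fix $\Gamma\in\mathcal G$ of length $\lambda$, and put $r=\lambda^3+\lambda$. We define the systems only when $p\ge2r$. For smaller $p$, and for bounded $\lambda$, CDH can be solved in polynomial time by exhaustive search.

**The sign system.** Since $p$ is odd, each $h\ne1$ in $G$ differs from $h^{-1}$. Let $\mathrm{sgn}(h)=0$ if the encoding of $h$ lexicographically precedes that of $h^{-1}$, and let $\mathrm{sgn}(h)=1$ otherwise. Thus $[v]$ and $[-v]$ have opposite signs for $v\ne0$.

The description of the system is $\Gamma$. The group $Y$ is $\{0,1\}^r$ under exclusive-or. A trapdoor is a uniform invertible matrix $A\in\mathbb F_p^{r\times r}$, and its key is $\kappa=[A]$. Set
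$$X_\kappa=\{x\in\mathbb F_p^r:\ (Ax)_i\ne0\text{ for all }i\},\qquad f_\kappa(x)=\big(\mathrm{sgn}([(Ax)_i])\big)_{i=1}^r .$$

Anyone can compute $[Ax]$ from $[A]$ and $x$, so solutions can be checked. A uniform vector lies in $X_\kappa$ with probability at least $1-r/p\ge1/2$, which gives public sampling.

For inversion, let $c=((p-1)/2)^r$ and read the index $e$ as a vector in $\{1,\dots,(p-1)/2\}^r$. Choose $v_i\in\{e_i,-e_i\}$ with $\mathrm{sgn}([v_i])=y_i$, and output $A^{-1}v$. This lists every preimage of $y$ exactly once. We have a ring system with $\nu=0$.

**A solver detects singular matrices.** The definitions of $X_\kappa$ and $f_\kappa$, and the checking algorithm, also apply to singular $A$. Fix a solver for the sign system, and stop it at its polynomial time bound on all inputs. Let $\alpha_\rho$ be its success probability when $u$ is uniform and the keys encode $\lambda$ independent uniform matrices of rank $\rho$.

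If $A$ has rank $\lambda$, then $f_\kappa$ takes at most $p^\lambda$ values. With $\lambda$ such keys, at most $p^{\lambda^2}\le2^{\lambda^3}$ targets have a solution. Therefore
$$\alpha_\lambda\le2^{\lambda^3-r}=2^{-\lambda}. \tag{2}$$

We pass between ranks $\lambda$ and $r$ by a standard hybrid argument (cf. [1]). Let $B$ be a $(\lambda+1)\times(\lambda+1)$ matrix of rank at least $\lambda$. Given $[B]$, perform this experiment.

1. Choose $\rho$ uniformly in $\{\lambda+1,\dots,r\}$. Let $B'$ be the $r\times r$ block-diagonal matrix $\mathrm{diag}(B,I_{\rho-\lambda-1},0_{r-\rho})$.
2. For $i=1,\dots,\lambda$, choose independent uniform invertible matrices $U_i,V_i$. Compute $\kappa_i=[U_iB'V_i]$ from $[B]$.
3. Run the solver on these keys and a uniform $u$. Accept if it returns a solution.

Let $\beta(B)$ be the acceptance probability. The rank of $B'$ is $\rho$ if $B$ is invertible and $\rho-1$ otherwise. Left and right multiplication by invertible matrices acts transitively on the matrices of a given rank. So, given $\rho$, the matrices $U_iB'V_i$ are independent and uniform of that rank. Since $\rho$ has $\lambda^3$ possible values,
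$$\beta(B)=\frac1{\lambda^3}\sum_{\rho=\lambda+1}^{r}\alpha_\rho\ \text{ if $B$ is invertible},\qquad \beta(B)=\frac1{\lambda^3}\sum_{\rho=\lambda}^{r-1}\alpha_\rho\ \text{ if $B$ is singular}.$$
The first value exceeds the second by
$$(\alpha_r-\alpha_\lambda)/\lambda^3. \tag{3}$$

Suppose now that the sign systems are solvable. Then $\alpha_r\ge1/\mathrm{poly}(\lambda)$. By (2), the gap (3) is at least a fixed inverse polynomial $\Delta(\lambda)$, for every sufficiently long $\Gamma$.

Estimate $\beta(B)$ and $\beta(I_{\lambda+1})$ to within $\Delta/5$ by independent repetitions. Declare $B$ singular if the estimates differ by more than $\Delta/2$. By Hoeffding's inequality, $O(\lambda^2/\Delta^2)$ repetitions make the error probability at most $2^{-(2\lambda+2)\lambda}$, for *every* $B$ of rank at least $\lambda$.

**A circuit in place of a pairing.** A *checker* for $\Gamma$ is a deterministic circuit whose input is $2\lambda+1$ strings of length $\lambda$. It must accept exactly when they encode group elements $[a_1],\dots,[a_\lambda],[\xi_1],\dots,[\xi_\lambda],[v]$ with
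$$\sum_ia_i\xi_i=v.$$
From these elements we can write down $[B]$ for
$$B=\begin{pmatrix}I_\lambda&\xi\\ a^{T}&v\end{pmatrix}.$$
This matrix has rank at least $\lambda$ and determinant $v-\sum_ia_i\xi_i$. The singularity test therefore decides the required equality.

Choose the random bits of that test once and wire them in. Add the deterministic test that all inputs encode group elements. There are $2^{(2\lambda+1)\lambda}$ inputs, so by a union bound the resulting circuit is correct on all of them with probability at least $1-2^{-\lambda}$. Thus, if the sign systems are solvable, a checker of size $\mathrm{poly}(\lambda)$ can be constructed from $\Gamma$ in polynomial time, with this probability.

**The power system.** There is one power system for each pair $R=(\Gamma,C)$ in which $C$ is a checker for $\Gamma$. The checker may have any size. It is part of $R$, so its size counts toward the sample length $n$.

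The group $Y$ is $G$. A trapdoor is a uniform $a\in\mathbb F_p^*$, and its key is $\kappa=[a]$. Set $X_\kappa=G$ and $f_\kappa(x)=x^a$. This is a permutation, inverted by $y\mapsto y^{1/a}$, so $c=1$ and $\nu=0$. For public sampling, choose a uniform $\xi$ and output $([\xi],\kappa^\xi)$. The circuit $C$ checks the ring equation. All requirements of Definition 3.1 hold.

**Solving CDH.** Suppose that both kinds of systems are solvable. Given $\Gamma$, construct a checker $C$ of polynomial size as above. The solver for the power system $(\Gamma,C)$ then succeeds with probability at least $1/\mathrm{poly}(\lambda)$.

We use it to divide in the exponent. Given $[a]$ and $[b]$ with $a\ne0$, choose uniform $d_1,\dots,d_\lambda\in\mathbb F_p^*$ and $z\in\mathbb F_p$. Run the solver on
$$\kappa_i=[a]^{d_i},\qquad u=[b]\cdot[a]^z.$$
For all $a\ne0$ and $b$, these are independent random keys and an independent uniform target. A solution $x_i=[\xi_i]$ satisfies $a\sum_id_i\xi_i=b+az$, and hence
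$$g^{-z}\prod_ix_i^{d_i}=[b/a].$$
Since $C$ recognizes solutions, polynomially many attempts yield $[b/a]$ with probability at least $1-2^{-\lambda}$.

To compute $[ab]$, output the identity if $a=0$. Otherwise divide $[1]$ by $[a]$ to obtain $[1/a]$, and then divide $[b]$ by $[1/a]$. The total failure probability is at most $3\cdot2^{-\lambda}$. We have proved:

**Theorem 4.1** *If the sign systems and the power systems of $\mathcal G$ are solvable, then CDH is easy in $\mathcal G$.*

Under the decisional assumption the sign system alone suffices, and hardness holds for a random member.

**Theorem 4.2** *Let $\Gamma$ be drawn efficiently from $1^\lambda$, with $|\Gamma|=\lambda$ and $p\ge2r$. Suppose that polynomial-size circuits have negligible advantage in distinguishing $(\Gamma,[a],[b],[ab])$ from $(\Gamma,[a],[b],[z])$, for uniform $a,b,z$. Draw $D$ from the sign system of $\Gamma$. Then every polynomial-size forger has negligible success probability, and every polynomial-size learner achieves negligible expected overlap.*

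**Proof.** Take the solver that Theorem 3.3 builds from the forger. Run the three-step experiment once on
$$B=\mathrm{diag}\left(\begin{pmatrix}1&a\\ b&z\end{pmatrix},I_{\lambda-1}\right).$$
This matrix has rank $\lambda$ if $z=ab$ and is invertible otherwise. By (2) and (3), for each $\Gamma$ the acceptance probability with uniform $z$ exceeds that with $z=ab$ by
$$(1-1/p)\frac{\alpha_r-\alpha_\lambda}{\lambda^3}\ \ge\ \frac{\alpha_r}{2\lambda^3}-2^{-\lambda}.$$
So the average of $\alpha_r$ over $\Gamma$ is negligible. Both claims follow by averaging the bounds of Theorem 3.3. □

## 5 Worst-case quadratic residuosity is enough

Let $N$ be a $\lambda$-bit Blum integer, that is, a product of two distinct primes congruent to $3$ modulo $4$. The squares in $\mathbb Z_N^*$ form a group of odd order. If $z$ has Jacobi symbol $1$, then exactly one of $z$ and $-z$ is a square. The quadratic residuosity problem is to decide which.

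Naor's generator draws fresh moduli, so his proof needs this problem to be hard on average. We build a ring system from a single arbitrary $N$. It uses matrices with signs on the diagonal, as in Brakerski and Goldwasser [2], and keeps one bit per coordinate, as in [7].

**The residue system.** The description is $N$. Put
$$r=\lambda^2+\lambda,\qquad K=2^{2\lambda},\qquad W=rK,\qquad c=2^{\lambda+1}W,\qquad\nu=2^{-\lambda}.$$
For $0\le\rho\le r$, a *key of type $\rho$* is drawn as follows. Choose a uniform square $y\in\mathbb Z_N^*$ and independent uniform even integers $s_1,\dots,s_r,a_1,\dots,a_r$ in $[0,K)$. Let $a_0=2$. For $1\le i\le r$ and $0\le j\le r$, the key contains
$$h_{ij}=\begin{cases}-y^{s_ia_j}\bmod N&\text{if }i=j\le\rho,\\ \phantom{-}y^{s_ia_j}\bmod N&\text{otherwise.}\end{cases}$$
The system uses keys of type $r$, with trapdoor $(a_1,\dots,a_r)$.

For $v\in\mathbb Z_N^*$, let $\mathrm{half}(v)$ be $0$ if its least positive representative is below $N/2$, and $1$ otherwise. Negating $v$ flips this bit. Let $Y=\{0,1\}^r$ under exclusive-or. The inputs are the tuples $(x_0,x_1,\dots,x_r)$ with $x_0$ an integer in $[0,c+W)$ and $x_1,\dots,x_r\in\{0,1\}$. Define
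$$f_\kappa(x)_i=\mathrm{half}\Big(\prod_{j=0}^rh_{ij}^{x_j}\Big).$$
Public sampling and checking are immediate.

Put $t=x_0+\sum_{j\ge1}(a_j/2)x_j$. The sum over $j$ lies in $[0,W)$. For a key of type $r$,
$$f_\kappa(x)_i=\mathrm{half}(h_{i0}^{\,t})\oplus x_i.$$
So a prescribed output and a value of $t$ determine $x_1,\dots,x_r$, and then $x_0$. Each of the $c$ values $t\in[W,c+W)$ gives an $x_0$ in the permitted range, and this defines $\mathrm{Inv}$. Conversely, every input has $t\in[0,c+2W)$. Each output therefore has at most $c+2W=(1+\nu)c$ preimages, and we have a ring system.

**A solver decides residuosity.** Suppose that the residue systems are solvable. Let $\alpha_\rho$ be the solver's success probability on $\lambda$ independent keys of type $\rho$ and a uniform target. Then $\alpha_r\ge1/\mathrm{poly}(\lambda)$ for large $\lambda$. For a key of type $0$, the value $f_\kappa(x)$ is determined by $y^{2t}\bmod N$, so $f_\kappa$ takes at most $2^\lambda$ values. Thus $\alpha_0\le2^{\lambda^2-r}=2^{-\lambda}$.

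Given $z$ of Jacobi symbol $1$, choose $\rho$ uniformly in $\{1,\dots,r\}$. Draw $\lambda$ keys independently by the procedure for type $\rho-1$, with two changes:

- use $zw^2$ in place of $y$, for a fresh uniform $w\in\mathbb Z_N^*$;
- choose $s_\rho$ and $a_\rho$ uniformly among the *odd* integers in $[0,K)$.

Run the solver with a uniform target. Let $\beta(z)$ be the probability that it returns a solution.

We have $zw^2=\pm y$ for a uniform square $y$, with the plus sign exactly when $z$ is a square. The exponent $s_ia_j$ is odd only for $i=j=\rho$. A minus sign therefore changes only the entry $h_{\rho\rho}$, which it negates.

The powers $y^{s_ia_j}$ depend only on the residues of $s_i$ and $a_j$ modulo the order of the group of squares. This order is odd and less than $2^\lambda$. So the residue of a uniform even integer in $[0,K)$ is within distance $2^{1-\lambda}$ of uniform, and the same holds for a uniform odd integer.

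It follows that, up to total statistical distance $\lambda2^{3-\lambda}$, the keys are independent of type $\rho-1$ when $z$ is a square, and of type $\rho$ when it is not. Averaging over $\rho$ gives, up to an error of $O(\lambda2^{-\lambda})$,
$$\beta(z)-\beta(1)=\begin{cases}0&\text{if $z$ is a square},\\ (\alpha_r-\alpha_0)/r&\text{otherwise.}\end{cases}$$
The second value is at least $1/\mathrm{poly}(\lambda)$. Estimating $\beta(z)$ and $\beta(1)$ therefore decides whether $z$ is a square. Together with Theorems 3.2 and 3.3, this proves:

**Theorem 5.1** *The class of the residue systems has polynomial-size generators. One sample yields, in polynomial time, an evaluator with error at most $\lambda^22^{-\lambda}=2^{-n^{\Omega(1)}}$. If the class is weakly learnable with a generator, then a probabilistic polynomial-time algorithm decides quadratic residuosity modulo every Blum integer.*

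## 6 Open questions and further work

The main remaining question is whether one-way functions suffice for the separation. Our proofs use algebraic structure and do not settle this, even for general trapdoor permutations.

Two intermediate goals are to replace CDH by the discrete logarithm problem, and quadratic residuosity by factoring. Theorem 3.4 achieves the first in those families where discrete logarithms are known to reduce to CDH [14]. For the second, one could try to repeat Section 4 in $\mathbb Z_N^*$. The difficulty is that a learner might detect rank modulo only some of the prime factors of the group order. The resulting circuit would then accept additional strings, which we do not know how to count.
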